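# Distributed Robust Adaptive Consensus Protocols for Linear Multi-agent Systems with Tracking Errors Linear in the Depth of the Directed Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately identical stabilizable linear agents can follow a leader on an unknown directed graph of depth $D$, using only relative states, under unmatched disturbances of size $W>0$ and measurement noises of size $\nu$. For agents that are not asymptotically stable, every protocol that exchanges no messages, treats neighbors alike and is odd in its measurements has a worst-case error of at least $2^{D-1}\nu$. This class contains the standard fully distributed adaptive protocols. A new adaptive protocol is designed, in which each follower pursues its highest and its lowest neighbor in turn. On every graph rooted at the leader, its error is $O(W+D(\nu+\delta))$ up to an exponentially decaying term, where $\delta>0$ is a design parameter. It needs $\nu$ and a common periodic clock, but neither $W$ nor any information about the graph. For underactuated agents that are not asymptotically stable, and $\delta=\nu>0$, no controller has a better worst-case order, even a centralized one. For fixed $W,\nu,\delta$, the gains are ultimately $O(D\ln^2D)$, which is optimal up to logarithmic factors for exponentially unstable agents. When the noises are Lipschitz in time, a time-invariant protocol attains the same error bound without a clock.

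## 1 Introduction

Static consensus protocols for linear agents generally have to be tuned with the eigenvalues of the Laplacian matrix [2]. Adaptive protocols avoid this global information. They were developed first for undirected graphs [3] and then for directed graphs [4]. Lv, Li, Duan and Feng [1] introduced an additive nonlinear gain and a leakage term, and proved ultimate boundedness for controllable agents on directed graphs under general unmatched disturbances.

The design in [1] is independent of the graph, but its error bound is not. Later works prescribe the size of the local error $\xi_i=\sum_{j\in\mathcal N_i}(x_i-x_j)$, by dead zones [5] or by performance functions [6,7]. Passing from $\xi_i$ to the tracking error $x_i-x_0$ brings in the inverse of the grounded Laplacian matrix, which can be exponentially large for directed graphs. The closest result known to us that avoids this loss is the edge-wise funnel coupling of [8]. It bounds the error by a multiple of the diameter, but it requires an undirected graph. These works leave open whether a fully distributed protocol can remain accurate on large directed graphs, and how large its gains must be.

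This paper answers both questions in terms of the depth $D$, the largest distance from the leader to a follower. There are three contributions.

First, the exponential loss is shown to belong to the protocols and not to their analysis. If the agents are not asymptotically stable and disturbances are present, every message-free protocol that is odd and treats neighbors alike has a worst-case error of at least $2^{D-1}\nu$. For the robust protocol of [1], the error is exponential even without noise.

Second, an adaptive protocol that breaks this symmetry has error $O(W+D(\nu+\delta))$, whatever the number of agents. It requires stabilizability, the individual relative states, the noise bound and a common clock. Lower bounds show that the error is of optimal order for underactuated, not asymptotically stable agents when $\delta=\nu>0$. They also show that the gains are optimal up to logarithms for exponentially unstable agents. Without disturbances and noises, a variant reaches exact consensus with gains almost linear in the number of agents.

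Third, for Lipschitz noises the same error bound is obtained by a time-invariant protocol. The improvement therefore does not depend on having a clock.

Several ingredients come from earlier work. Max and min couplings appear in [9], and are combined in the message-passing algorithms of [10,11]. Dead zones against bounded measurement errors appear in [12], barrier gains in [13], and biased min-consensus, as a shortest-path algorithm, in [14,15]. The lower bounds use a type of graph familiar from directed random walks [16], the shifting argument of clock synchronization [17], and the linear disturbance profile and propagation argument of [18].

Section 2 collects notation and lemmas, and Section 3 proves the lower bounds. Sections 4 and 5 treat exact and robust consensus. An example and conclusions follow in Sections 6 and 7.

## 2 Mathematical Preliminaries

Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $(a)_+=\max\{a,0\}$. The graph has nodes $0,\dots,N$, and $j\in\mathcal N_i$ means that there is an edge from $j$ to $i$. The length of a shortest directed path from $0$ to $i$ is $D_i$, and $D=\max_iD_i$.

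**Lemma 1.** *Let $(A,B)$ be stabilizable, with $B$ of full column rank. Take $P>0$ with $AP+PA^T-2BB^T<0$, and set*
$$S=(B^TP^{-1}B)^{-1}B^TP^{-1},\qquad \Pi=I-BS .$$
*Then $SB=I$, and there are $M,\lambda>0$ such that $\|e^{\Pi At}\Pi\|\le Me^{-2\lambda t}$ for $t\ge0$.*

**Proof.** Such a $P$ exists by stabilizability [2]. The matrix $\Pi$ is a projection onto $\ker S$, which is invariant under $\Pi A$. For $0\ne z\in\ker S$ we have $B^TP^{-1}z=0$, so $z^TP^{-1}\Pi Az=z^TP^{-1}Az<0$. Thus $\Pi A$ is Hurwitz on $\ker S$. ∎

The next fact is standard. It holds because two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree.

**Lemma 2.** *The maximum of finitely many locally absolutely continuous functions is locally absolutely continuous. At almost every time, its derivative equals that of each function attaining the maximum.*

## 3 Limitations of Distributed Consensus Protocols

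The agents obey
$$\dot x_i=Ax_i+Bu_i+\omega_i,\qquad x_i\in\mathbf R^n,\quad u_i\in\mathbf R^p,\quad i=0,\dots,N,$$
and agent $0$ is the leader. Its input is absorbed into $\omega_0$, so that $u_0=0$. With $\tilde x_i=x_i-x_0$ and $w_i=\omega_i-\omega_0$, the error dynamics and the measurements of follower $i$ are
$$\dot{\tilde x}_i=A\tilde x_i+Bu_i+w_i,\qquad y_{ij}=x_j-x_i+\eta_{ij},\quad j\in\mathcal N_i. \tag{1}$$

**Assumption 1.** The pair $(A,B)$ is stabilizable and $B$ has full column rank. The leader has no neighbors and has a directed path to every follower.

**Assumption 2.** The signals $w_i$ and $\eta_{ij}$ are measurable, with $\|w_i(t)\|\le W$ and $\|\eta_{ij}(t)\|\le\nu$.

The rank condition only removes redundant inputs. The setting of [1] is the case $\nu=0$.

A *protocol* is a family of causal deterministic maps $u_i=\Phi_i((y_{ij})_{j\in\mathcal N_i})$ for which the closed loop has solutions on $[0,\infty)$. The maps may be nonlinear, time-varying and dynamic, with fixed initial internal states. A protocol is *symmetric* if each $\Phi_i$ is invariant under permutations of its arguments and satisfies $\Phi_i(-y)=-\Phi_i(y)$. A *centralized controller* computes every input causally from all the measurements.

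Write $X(t)=\max_i\|\tilde x_i(t)\|$. The *peak error* $\mathcal E$ is the supremum of $X(t)$ over all times, all signals satisfying Assumption 2, and all solutions with $X(0)=0$.

Two graphs with $N=D\ge2$ are used. In the *path*, $\mathcal N_i=\{i-1\}$. In the *ladder*, $\mathcal N_i=\{i-1,D\}$ for $1\le i<D$, and $\mathcal N_D=\{D-1\}$. Both have depth $D$.

**Theorem 1.** *Let Assumption 1 hold, let $A$ have an eigenvalue with real part $a\ge0$, and let $W>0$. The following hold even if the controller is designed with knowledge of the graph, $W$ and $\nu$.*

*(a) On the ladder, every symmetric protocol has $\mathcal E\ge2^{D-1}(\nu+\epsilon)$. Here $\epsilon\ge0$ is any number such that $\|Bu_D(t)\|\le W/2$ whenever $\|y_{D,D-1}\|\le\epsilon$ on $[0,t]$. The value $\epsilon=0$ is always allowed.*

*(b) On the ladder, every centralized controller that reads only the sums $\sum_{j\in\mathcal N_i}y_{ij}$ has $\mathcal E\ge2^{D-1}\nu$.*

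*(c) On the path, every centralized controller has $\mathcal E\ge D\nu$. If $p<n$, it also has $\mathcal E\ge W/\|A\|$.*

*(d) Let $a>0$. Suppose that on the path, along all noise-free solutions with $X(0)=0$, a protocol satisfies $\|u_i(t)\|\le G\sup_{\tau\le t}\|y_{i,i-1}(\tau)\|$. Then, for some $c_A>0$ depending only on $A$,*
$$\mathcal E\ge c_AW\left[\exp\left(\frac{a(D-1)}{e^2(\|A\|+2\|B\|G)}\right)-1\right].$$

**Proof.** The eigenvalue provides a real solution $\zeta$ of $\dot\zeta=(A-aI)\zeta$ that is periodic or constant, never vanishes, and has $\max_t\|\zeta(t)\|=1$. Define
$$v(t)=\frac W2\,\zeta(t)\int_0^te^{a\tau}d\tau,\qquad \psi=\frac W2\,\zeta .$$
Then $\dot v=Av+\psi$, $v(0)=0$, $\|\psi\|\le W/2$ and $\|v(t)\|\to\infty$. Let $h_i=1-2^{-i}$ for $0\le i<D$, and $h_D=1$.

(a) Assume $\nu+\epsilon>0$, and let $t_1$ be the first time at which $\|v\|=2^{D-1}(\nu+\epsilon)$. We show that $\tilde x_i=h_iv$ is a solution on $[0,t_1]$.

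For $1\le i<D$, take $w_i=h_i\psi$ and no noise. Follower $i$ then measures $-y$ and $y$, with $y=2^{-i}v$. Symmetry gives
$$\Phi_i(-y,y)=\Phi_i(y,-y)=-\Phi_i(-y,y),$$
so $u_i=0$, as required.

For follower $D$, take $\eta_{D,D-1}=2^{1-D}\nu v/(\nu+\epsilon)$. Its measurement is then $-2^{1-D}\epsilon v/(\nu+\epsilon)$, of norm at most $\epsilon$. Hence $w_D=\psi-Bu_D$ is admissible, and it gives $\tilde x_D=v$. The bound follows at time $t_1$.

(b) Let $\tilde x^0$ be a solution with zero initial error, disturbances and noises. Consider $\tilde x_i^\pm=\tilde x_i^0\pm h_iv$, with $w_i=\pm h_i\psi$ and the single noise $\eta_{D,D-1}=\pm2^{1-D}v$. All sums are unchanged, so these are solutions with the same inputs. They are admissible until $\|v\|=2^{D-1}\nu$. Since $\tilde x_D^+-\tilde x_D^-=2v$, one of them has error at least $\|v\|$.

(c) Repeat the argument for (b), with $i/D$ in place of $h_i$ and $\eta_{i,i-1}=\pm v/D$. All measurements are unchanged, which gives $\mathcal E\ge D\nu$.

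If $p<n$, stabilizability implies $A\ne0$. Choose $q$ with $q^TB=0$ and $\sum_k|q_k|=1$, and a constant admissible $w_1$ with $q^Tw_1=W$. Then $\frac{d}{dt}q^T\tilde x_1\ge W-\|A\|\mathcal E$. If $\mathcal E$ is finite, the right side cannot be positive.

(d) Take $w_i=\psi$ for all $i$, and assume $\mathcal E<\infty$. Let $\kappa=\|A\|+2\|B\|G$ and
$$m_k(t)=\max_{i\ge k}\ \sup_{\tau\le t}\|x_i(\tau)-x_{i-1}(\tau)\|.$$
Then $m_1\le2\mathcal E$, and $m_k(t)\le\kappa\int_0^tm_{k-1}$ for $k\ge2$. At $t_1=(D-1)/(e^2\kappa)$, the inequality $k!\ge(k/e)^k$ gives
$$m_D(t_1)\le2\mathcal E\frac{(\kappa t_1)^{D-1}}{(D-1)!}\le2\mathcal Ee^{1-D}.$$
The difference $\chi=\tilde x_D-v$ satisfies $\dot\chi=A\chi+Bu_D$ and $\chi(0)=0$. Hence
$$\|\chi(t_1)\|\le\kappa t_1e^{\kappa t_1}e^{1-D}\mathcal E\le\mathcal E .$$
Therefore $\|v(t_1)\|\le2\mathcal E$, which is the claim with $c_A=\min_t\|\zeta(t)\|/(4a)$. ∎

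**Remark 1.** The protocols of [1,4] are symmetric. So are the noncollaborative protocol of [5] with zero initial observer state, and edge-based adaptive protocols with equal initial weights. For the robust protocol of [1], the leakage keeps the gain bounded while the measurement is small. Part (a) thus holds with some $\epsilon>0$ independent of $D$, and the error is exponential even for $\nu=0$. Along that solution, every local error satisfies $\|\xi_i\|\le\epsilon$.

**Remark 2.** If $A$ has an eigenvalue on the imaginary axis, use that eigenvalue and freeze the amplitude of $v$ at the target value. Parts (a)–(c) then hold for the ultimate error $\limsup_{t\to\infty}X(t)$ as well.

## 4 Distributed Adaptive Consensus Protocol Design

Theorem 1 shows that a better protocol must read the individual relative states and must not be symmetric. We give up oddness.

With $S$, $M$ and $\lambda$ from Lemma 1, put
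$$\bar\nu=\|S\|\nu,\qquad \gamma=\|B\|+\frac{M\|AB\|}{\lambda},\qquad c_w=\|S\|+\frac{M\|SA\|}{2\lambda}.$$
Choose any $\delta>0$, and any $T>0$ such that
$$\lambda T\le\tfrac12,\qquad 3Te^{3\lambda T}\gamma\|SA\|\le\tfrac12 . \tag{2}$$
Condition (2) involves only the agent model. Let $\sigma(t)=(-1)^k$ on the *phase* $I_k=[kT,(k+1)T)$.

For each input channel $\ell=1,\dots,p$, with $S^\ell$ the $\ell$-th row of $S$, follower $i$ uses
$$\begin{aligned}
g_i^\ell&=\Big(\max_{j\in\mathcal N_i}\sigma S^\ell y_{ij}-\bar\nu\Big)_+,\\
u_i^\ell&=\sigma c_i^\ell g_i^\ell,\qquad c_i^\ell=\frac1T\exp\theta_i^\ell,\\
T\dot\theta_i^\ell&=\frac{(\theta_i^\ell)^2g_i^\ell}{\delta}-\varphi\,\theta_i^\ell(\theta_i^\ell-1),\qquad\theta_i^\ell(0)=1.
\end{aligned}\tag{3}$$
The leakage coefficient is $\varphi=0$ for exact consensus and $\varphi=1$ for robust consensus.

The idea is that after an upward phase no follower lies far below the leader. The next downward phase preserves this property and also brings every follower down near the leader. The adaptive law limits the time integral of each gap $g_i^\ell$, so the errors accumulate only along one shortest path.

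Below, $C$ denotes positive constants that depend only on $A,B,P,M,\lambda,T$. In particular, they do not depend on the graph, $N$, $W$, $\nu$, $\delta$ or the initial state. Let
$$\Lambda(h)=(1+h)\ln^2(2+h).$$

Set $s_i=S\tilde x_i$ and $z_i=\Pi\tilde x_i$, so that $\tilde x_i=Bs_i+z_i$ and $s_0=0$. Then
$$\dot s_i=u_i+f_i,\qquad f_i=SA\tilde x_i+Sw_i,\qquad \dot z_i=\Pi Az_i+\Pi ABs_i+\Pi w_i .$$
Write $R=\max_i\|s_i\|$ and $F=\max_i\|f_i\|$. For any inputs, Lemma 1 gives
$$\begin{aligned}
\|\tilde x_i(t)\|&\le\|B\|\|s_i(t)\|+Me^{-2\lambda t}X(0)\\
&\quad+M\int_0^te^{-2\lambda(t-\tau)}\big(\|AB\|\|s_i\|+\|w_i\|\big)d\tau,\\
F&\le\|SA\|X+\|S\|W .
\end{aligned}\tag{4}$$
In the first inequality, $w_i$ may be replaced by $\Pi w_i$.

**Lemma 3.** *Let Assumptions 1 and 2 and condition (2) hold, and let $\varphi\in\{0,1\}$. Then (1), (3) has a unique solution on $[0,\infty)$, and*
$$X(t)\le CX(0)e^{-\lambda t}+4\gamma D(\delta+\bar\nu)+\Big(6\gamma Tc_w+\frac M{2\lambda}\Big)W. \tag{5}$$

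**Proof.** The vector field is locally Lipschitz in the state, and measurable and locally bounded in time. We work on the maximal interval $[0,t^*)$ of the unique solution, on which $\theta_i^\ell\ge1$. The channel index is suppressed when one channel is considered. The noise bound gives
$$\begin{aligned}
&g_i>0\ \Longrightarrow\ \sigma(s_j-s_i)>0\ \text{ for some } j\in\mathcal N_i,\\
&\sigma(s_j-s_i)\le g_i+2\bar\nu\ \text{ for all } j\in\mathcal N_i .
\end{aligned}\tag{6}$$

*Step 1: the extreme values.* Let $R^\pm=\max_{0\le i\le N}(\pm s_i)$. A follower attaining $R^+$ has $g_i=0$ when $\sigma=1$, and $u_i\le0$ when $\sigma=-1$. The same reasoning applies to $R^-$. By Lemma 2, in every phase,
$$\dot R^+\le F,\qquad \dot R^-\le F\quad\text{almost everywhere.}\tag{7}$$

*Step 2: the effect of one phase.* Let $\mathcal P_i$ be the set of followers on a shortest path from $0$ to $i$, including $i$. Summing (6) along this path gives
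$$-\sigma s_i(\tau)\le2D\bar\nu+\sum_{j\in\mathcal P_i}g_j(\tau).$$
On $I_k$ we have $\sigma u_i\ge0$, where $\sigma=(-1)^k$. Hence, for every $\tau\in I_k$,
$$-\sigma s_i((k+1)T)\le-\sigma s_i(\tau)+\int_{I_k}F .$$
Averaging over $\tau\in I_k$ yields
$$-\sigma s_i((k+1)T)\le b_k+\int_{I_k}F,\qquad b_k=2D\bar\nu+\max_{i,\ell}\sum_{j\in\mathcal P_i}\frac1T\int_{I_k}g_j^\ell .$$
So an upward phase bounds $R^-$, and a downward phase bounds $R^+$. By (7), both bounds persist up to the integral of $F$. Consecutive phases have opposite signs, and therefore
$$R(t)\le b(t)+\int_{(t-3T)_+}^tF, \tag{8}$$
where $b(t)=R(0)$ for $t<2T$, and $b(t)=\max\{b_k,b_{k+1}\}$ for $t\in I_{k+2}$.

*Step 3: the integral of a gap.* The adaptive law can be written as
$$T\frac{d}{dt}\frac1{\theta_i}=-\frac{g_i}\delta+\varphi\Big(1-\frac1{\theta_i}\Big).$$
Since $0<1/\theta_i\le1$, we obtain
$$\int_{t_1}^{t_2}g_i\le\delta\big(T+\varphi(t_2-t_1)\big). \tag{9}$$
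In particular, $b_k\le2D(\delta+\bar\nu)$.

*Step 4: the error bound.* Fix $t<t^*$, and set
$$\beta=4D(\delta+\bar\nu)+6Tc_wW,\qquad\alpha=\max_{\tau\le t}e^{\lambda\tau}(R(\tau)-\beta)_+ .$$
For $\tau\le t$ we have $R(\tau)\le\alpha e^{-\lambda\tau}+\beta$, so (4) gives
$$X(\tau)\le(MX(0)+\gamma\alpha)e^{-\lambda\tau}+\gamma\beta+\frac{MW}{2\lambda}. \tag{10}$$
Insert the resulting bound on $F$ into (8) and use (2). This gives
$$R(\tau)\le\Big(CX(0)+\frac\alpha2\Big)e^{-\lambda\tau}+2D(\delta+\bar\nu)+3Tc_wW+\frac\beta2 .$$
The last three terms sum to $\beta$. Thus $\alpha\le CX(0)+\alpha/2$, and (10) proves (5) on $[0,t^*)$.

*Step 5: the gains.* The input $u_i$ does not change sign within a phase. For $t_1\le t_2$ in the closure of one phase, it follows that
$$\int_{t_1}^{t_2}|u_i|\le R(t_1)+R(t_2)+\int_{t_1}^{t_2}F. \tag{11}$$
Let $H(\theta)=\int_1^\theta r^{-2}e^r\,dr$. Since $H(\theta)\le e^\theta(1-1/\theta)$, the adaptive law implies
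$$\frac d{dt}H(\theta_i)\le\frac{|u_i|}\delta-\frac\varphi TH(\theta_i). \tag{12}$$
For $\theta\ge2$, integration over $[\theta-1,\theta]$ gives $H(\theta)\ge e^\theta/(2\theta^2)\ge e^{\theta/2}/5$. Hence $e^\theta\le8H\ln^2(5H)$ in that range, and in all cases
$$c_i\le C\Lambda(H(\theta_i)). \tag{13}$$
If $t^*$ were finite, (5) and (11)–(13) would bound the whole state on $[0,t^*)$. Therefore $t^*=\infty$. ∎

**Theorem 2.** *Let Assumption 1 and condition (2) hold, with no disturbances and no noises ($W=\nu=0$). Under (3) with $\varphi=0$, we have $X(t)\to0$, and each gain increases to a limit satisfying*
$$c_i^\ell(\infty)\le C\Lambda\big(N+X(0)/\delta\big).$$

**Proof.** By (9), $\sum_kb_k\le pN\delta$. Integrating (8) and (4) over $[0,t]$ gives
$$\int_0^tR\le2TR(0)+2TpN\delta+3T\|SA\|\int_0^tX,\qquad\int_0^tX\le\gamma\int_0^tR+\frac{MX(0)}{2\lambda}.$$
By (2), $\int_0^\infty(R+X+F)\le C(X(0)+N\delta)$.

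Inequality (7) implies $R((k+1)T)\le\int_{I_k}(R/T+F)$. Summing (11) over all phases therefore gives $\int_0^\infty|u_i^\ell|\le C(X(0)+N\delta)$. The gain bound now follows from (12) and (13), and the gains are nondecreasing because $\varphi=0$.

Finally, each $\tilde x_i$ is integrable and has a bounded derivative, so it tends to zero. ∎

**Remark 3.** For comparison, take $\dot x_i=ax_i+u_i$ with $a>0$ on the ladder, and any protocol $u_i=-k_i(t)\xi_i$ with $k_i\ge0$, such as those of [1,4]. The error system is cooperative. If $k_D\le2^{D-1}a$ at all times, the vector $h$ from the proof of Theorem 1 is a subsolution, and the error starting at $h$ never falls below $h$. Such a protocol thus needs a gain above $2^{N-1}a$, whereas Theorem 2 needs $O(N\ln^2N)$.

## 5 Distributed Robust Adaptive Consensus Protocols

With leakage, the bound on the gains no longer involves $N$. The following is the main result.

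**Theorem 3.** *Let Assumptions 1 and 2 and condition (2) hold, and put $\Omega=W+D(\delta+\nu)$. Under (3) with $\varphi=1$, for every initial state and all $t\ge0$,*
$$X(t)\le C\big(X(0)e^{-\lambda t}+\Omega\big), \tag{14}$$
$$c_i^\ell(t)\le C\Lambda\left(\frac{X(0)e^{-\lambda t}+\Omega}{\delta}\right). \tag{15}$$
*The protocol uses $A$, $B$, $\nu$, $\delta$ and the common signal $\sigma$, but not $W$, $N$ or $D$.*

**Proof.** Inequality (14) follows from Lemma 3, and $R$ and $F$ obey bounds of the same form. By (11), the integral of $|u_i^\ell|$ over $I_k$ is at most $C(X(0)e^{-\lambda kT}+\Omega)$. Solving (12) with $H(1)=0$, and using $\lambda T\le1/2$, we obtain
$$H(\theta_i^\ell(t))\le\frac C\delta\sum_{0\le kT\le t}e^{-(t-kT)/T}\big(X(0)e^{-\lambda kT}+\Omega\big)\le\frac C\delta\big(X(0)e^{-\lambda t}+\Omega\big).$$
Now (13) gives (15). ∎

**Corollary 1.** *Let the hypotheses of Theorem 3 hold, with $A$ not Hurwitz, $W>0$, $\nu>0$, $\delta=\nu$ and $D\ge2$. Consider the worst case over all graphs of depth at most $D$.*

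*(i) Protocol (3) has peak error at most $C(W+D\nu)$, whereas every symmetric protocol has peak error at least $2^{D-1}\nu$.*

*(ii) If $p<n$, every centralized controller has peak error at least $(W+D\nu)/(1+\|A\|)$.*

*(iii) Fix $W$ and $\nu$, and let $X(0)=0$. Then the gains of (3) are $O(D\ln^2D)$. If $A$ has an eigenvalue with positive real part, every protocol whose peak error is polynomial in $D$ needs a gain $G$, in the sense of Theorem 1(d), of order at least $D/\ln D$.*

**Proof.** Combine Theorem 3 with parts (a), (c) and (d) of Theorem 1. For (3), one may take $G=\|S\|\sup_{i,\ell,t}c_i^\ell(t)$. ∎

**Remark 4.** In contrast to [1], controllability is not required, and (14) involves the graph only through its depth. The bound holds at all times, so it also limits the transient. On the other hand, $\nu$ must be a valid bound on the noises, since larger noises can make the gains escape.

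**Remark 5.** Two extensions need only small changes in the proof.

- If the graph switches arbitrarily among graphs satisfying Assumption 1, let $\mathcal P_i$ in Step 2 be the set of all followers. Theorem 3 then holds with $N$ in place of $D$.
- If each follower's copy of $\sigma$ is shifted by at most $T/4$, apply Step 2 on the middle half of each phase, and apply (11) on the follower's own phases. Only the constants change.

We next remove the clock. Oddness is now broken by a bias: each follower tries to stay a fixed distance below its highest neighbor. In each channel, with the index $\ell$ suppressed, let
$$\begin{aligned}
r_i&=\max_{j\in\mathcal N_i}S^\ell y_{ij}-(3\delta+\bar\nu),\qquad q_i=d_ir_i,\\
u_i&=\frac{q_i}{1-q_i^2},\qquad\dot d_i=\frac1\delta-d_i .
\end{aligned}\tag{16}$$
The initial gain may be any $d_i(0)\in[0,1/\delta]$ with $|q_i(0)|<1$. The choice $d_i(0)=0$ is always allowed.

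**Theorem 4.** *Let Assumptions 1 and 2 hold, and let the noises be Lipschitz in time with an unknown constant $\nu'$. Under the time-invariant protocol (16), the solution exists on $[0,\infty)$, the inputs are bounded, and (14) holds. Moreover,*
$$\limsup_{t\to\infty}\|\tilde x_i(t)\|\le C\Big(\sup_t\|\Pi w_i(t)\|+D_i(\delta+\nu)\Big). \tag{17}$$
*For fixed $W,\nu,\nu',\delta$, we have $\limsup_{t\to\infty}\|u_i(t)\|=O(D^2)$, uniformly in $N$.*

**Proof.** Let $[0,t^*)$ be the maximal interval on which the solution exists with all $|q_i|<1$. Note that $d_i(t)\ge(1-e^{-t})/\delta$. Call a neighbor attaining the maximum in $r_i$ a *parent* of $i$. A parent $j$ satisfies
$$s_j-s_i\ge3\delta+r_i . \tag{18}$$

*Step 1: the error.* A follower maximizing $s_i$ over $0\le i\le N$ has $r_i<0$, and hence $u_i\le0$. Suppose instead that a follower minimizes $s_i+D_i(3\delta+2\bar\nu)$ over $0\le i\le N$. Its predecessor on a shortest path lies at least $3\delta+2\bar\nu$ above it, so $r_i\ge0$ and $u_i\ge0$. By Lemma 2,
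$$R(t)\le R(0)+D(3\delta+2\bar\nu)+\int_0^tF .$$
Together with (4) and Gronwall's inequality, this gives $X(t)\le Ce^{Ct}(X(0)+\Omega)$.

For $t\ge1$ we have $d_i>1/(2\delta)$, so $|r_i|<2\delta$. By (18), every follower has a strictly higher neighbor, and hence only the leader can maximize $s_i$. Also, $s_j-s_i\le5\delta+2\bar\nu$ on every edge. Therefore
$$-D_i(5\delta+2\bar\nu)\le s_i(t)<0,\qquad t\ge1 . \tag{19}$$
Once $t^*=\infty$ is known, (14) and (17) follow from these bounds and (4).

*Step 2: an inequality for the inputs.* Consider an interval on which all $d_i\ge\underline d>0$ and $2F+\|S\|\nu'\le K$. Set
$$\mu=\frac1\delta\Big(K+\frac1{\underline d}+\frac1{\delta\underline d^2}\Big),\qquad Q^\pm=\max_{0\le i\le N}(\pm u_i+\mu s_i).$$
Suppose that follower $i$ attains $Q^\pm$ and has a parent $j$ with $s_j-s_i\ge\delta$. Then $\pm(u_j-u_i)\le-\mu\delta$. By Lemma 2, $|\dot r_i-(u_j-u_i)|\le K$ almost everywhere. Since $|\dot d_ir_i|\le1/(\delta\underline d)$, it follows that $\pm\dot q_i\le-1$. Since also $du_i/dq_i\ge u_i^2$, at almost every such time
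$$\dot Q^\pm\le-u_i^2+\mu(|u_i|+K). \tag{20}$$

*Step 3: global existence.* Suppose $t^*<\infty$. On $[t^*/2,t^*)$, Step 1 bounds $s_i$ and $F$, and Step 2 applies. If $Q^+$ is large, a maximizing follower has a large positive input, so $r_i>0$. Then (18) shows that (20) holds and $\dot Q^+<0$. Hence all inputs are bounded above.

Because $s_i$ and $f_i$ are bounded, each $|u_i|$ is integrable on $[0,t^*)$. Thus $s_i$ and $q_i$ have limits at $t^*$. The solution can be continued unless the set $\mathcal B$ of followers with $q_i(t^*)=-1$ is nonempty in some channel.

Assume this is so, and put $a_j(t)=s_j(t)-s_j(t^*)$. For $j\notin\mathcal B$, we have $a_j=O(t^*-t)$. For $j\in\mathcal B$, the upper bound on the inputs gives $a_j\ge-O(t^*-t)$. For each $t$, choose $i\in\mathcal B$ with the largest $a_i(t)$. Then
$$r_i(t)-r_i(t^*)\le\max_ja_j(t)-a_i(t)+O(t^*-t)\le O(t^*-t).$$
Consequently $0<1+q_i(t)\le O(t^*-t)$. So $\sum_j|u_j(t)|\ge c/(t^*-t)$ near $t^*$ for some $c>0$, which contradicts integrability. Hence $t^*=\infty$.

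*Step 4: the input bound.* For $t\ge1$, (18) gives $s_j-s_i>\delta$ for every parent. Thus (20) holds for both signs, with $\underline d=1/(2\delta)$ and $\mu=K/\delta+6$. If $Q^\pm\ge2\mu+2\sqrt{\mu K}$, then (19) gives $|u_i|\ge Q^\pm$ at a maximizer, so $\dot Q^\pm\le-(Q^\pm)^2/4$. The inputs are therefore bounded, and
$$\limsup_{t\to\infty}|u_i|\le2\mu+2\sqrt{\mu K}+\mu D(5\delta+2\bar\nu).$$
By (14), we may take $K=C(\Omega+\nu')$ for large $t$, which gives the order $D^2$. ∎

**Remark 6.** The noises used in Theorem 1 are Lipschitz, so Corollary 1(i) and (ii) remain valid for (16) and Lipschitz noises. In (17), matched disturbances do not appear, and each follower's error depends only on its own distance from the leader. Unlike (3), protocol (16) does not tolerate discontinuous noises, and its bias prevents exact consensus.

## 6 Example

This section evaluates the bounds above for double integrators. Take
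$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad P=\frac12\begin{bmatrix}1&-1\\-1&2\end{bmatrix}.$$
Then $S=[\,1\ \ 1\,]$ and $e^{\Pi At}\Pi=e^{-t}\Pi$. We may take $M=1$ and $\lambda=1/2$, which give $\gamma=c_w=3$. The choice $T=0.05$ satisfies (2). With $\delta=\nu$, inequality (5) yields
$$\limsup_{t\to\infty}X(t)\le36D\nu+3.7W .$$

Let $D=40$, $\nu=10^{-3}$ and $W=0.1$. Protocol (3) guarantees an ultimate error of at most $1.81$ on every graph of this depth, with any number of agents. On the ladder with $40$ followers, Theorem 1 and Remark 2 show that every symmetric protocol admits an ultimate error of at least $2^{39}\nu>5\times10^8$.

## 7 Conclusion

For linear agents that are not asymptotically stable, under bounded disturbances and noises, symmetric protocols have worst-case tracking errors exponential in the depth of a directed graph. Breaking the sign symmetry reduces the error to linear growth, using only stabilizability, the individual relative states and a bound on the noises. This can be done with a common clock for measurable noises, or with a bias for Lipschitz noises. For underactuated agents, the resulting order matches that of centralized control.

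It remains open whether this order can be attained with an unknown noise bound or from relative outputs only, and whether the logarithmic gap in the gains can be closed.
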